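\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\hat{\Sigma}_n}
\newcommand{\Gor}{G_n^{\mathrm{or}}}
\newcommand{\eff}{\mathrm{eff}_n}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Learning the Uncertainty Size in Distributionally Robust\\ Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Si (2019) found the asymptotically optimal uncertainty size for the
Wasserstein robust estimator of a Gaussian precision matrix. That size depends on
the matrix being estimated. We ask how much of its benefit survives when the size
must be computed from the sample. For every dimension $d$ and every sample size
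$n\ge d+2$, we find the largest reduction in Stein risk that a data-driven size can
guarantee, and we attain it with a closed-form rule. We also show that no rule
matches the size of Blanchet and Si, even as $n\to\infty$. The largest fraction of
its risk reduction that can be guaranteed is $4/9$ for $d=1$, $16/25$ for $d=2$,
and $1-4/(3d)+o(1/d)$ for large $d$.
\end{abstract}

\section{Introduction}

The Wasserstein shrinkage estimator of \cite{NKE} estimates a precision matrix by
maximizing the worst-case Gaussian likelihood over a Wasserstein ball. Blanchet and
Si \cite{BS} proved that the deterministic radius, or uncertainty size, with the
smallest expected Stein loss is $\rho_*n^{-1}(1+o(1))$. The constant $\rho_*$ is a
function of the true covariance matrix, so this size is available only to an oracle.

Since $\rho_*$ can be estimated consistently, one might expect this dependence to be
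harmless. However, the oracle improves on maximum likelihood by an amount of order
$n^{-2}$, and the correlation between an estimated size and the sample covariance
changes the risk by an amount of the same order. Our goal is to find out what can be
guaranteed by a size computed from the data.

Our main result answers this question exactly, in finite samples. The largest
improvement over maximum likelihood that can be guaranteed for all covariance
matrices is
\[
m-1-\log m,\qquad\text{where } m=\frac{n(n-1)}{(n-d)(n-d-1)},
\]
and it is achieved by a rule which needs neither cross-validation nor root finding.
Our second result identifies the largest fraction of the oracle's improvement that
can be guaranteed as $n\to\infty$. This fraction is less than one in every dimension.

Improvements of this higher order have been studied for other robust problems in
\cite{AP,GKL}, and \cite{LW} explains why no more should be expected without side
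information. For related robust covariance estimators, \cite{YRKN} gives sizes for
which the ball covers the truth, and \cite{CNX} gives asymptotically optimal sizes
in the spirit of \cite{BS}. Ridge estimators with data-dependent parameters are
compared through asymptotic risk expansions in \cite{KI}. We know of no earlier
data-driven size which is proved to make the estimator of \cite{NKE} dominate
maximum likelihood, and of no earlier bound which applies to all data-driven sizes.

The proofs draw on classical tools. For the first result these are the Stein--Haff
identity \cite{Haff,Stein}, the Hunt--Stein argument \cite{BM}, and the idea of
testing minimaxity at widely dispersed eigenvalues \cite{TS}. For the second we use
the link between second-order risk and differential inequalities \cite{GS,Levit},
and the integration by parts behind the van Trees inequality \cite{GL}. The main new
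step is a finite-sample inequality for ridge estimators with a data-dependent
parameter. It applies here because the Wasserstein estimator is a mixture of ridge
estimators.

Section \ref{sec:main} contains the definitions and the two theorems, which are
proved in Sections \ref{sec:p1} and \ref{sec:p2}. Section \ref{sec:num} evaluates
our formulas in some examples. Auxiliary results are proved in the appendix.

\section{Basic Notions and Main Results}\label{sec:main}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ $\mathcal N(0,\Sigma_0)$ vectors in
$\mathbb R^d$, with $\Sigma_0\succ0$. Let $\Sh=n^{-1}\sum_j\xi_j\xi_j^T$ have
eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$. We write
$\langle A,B\rangle=\tr(A^TB)$, and $\|\cdot\|$ is the operator norm. The Stein loss is
\[
L(X,\Sigma_0)=\langle X,\Sigma_0\rangle-\log\det(X\Sigma_0)-d .
\]
We assume throughout that $n\ge d+2$, which is exactly when the maximum likelihood
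estimator $\Sh^{-1}$ has finite risk. For $\Sigma\succ0$ we put
\[
t_j=\tr(\Sigma^{-j}),\qquad r=t_1^2/t_2\in[1,d],\qquad a=t_1t_3/t_2^2\in[1,\sqrt r\,].
\]
A hat on these quantities means evaluation at $\Sh$.

The estimator of \cite{NKE} with uncertainty size $\rho\ge0$ is
\[
X_n^*(\rho)=\arg\min_{X\succ0}\Big\{-\log\det X+\sup_{\mathbb Q\in\mathcal P_\rho}
\E^{\mathbb Q}[\xi^TX\xi]\Big\},
\]
where $\mathcal P_\rho$ consists of the centered Gaussian laws at Wasserstein
distance (of order two) at most $\rho$ from $\mathcal N(0,\Sh)$. Let
$s(z)=(1+\sqrt{1+4z})/2$, so that $s(s-1)=z$. Theorem 3.1 of \cite{NKE}, written in
terms of the reciprocal $\epsilon$ of its multiplier $\gamma^*$, states that
\begin{equation}\label{eq:sol}
X_n^*(\rho)=\sum_{i=1}^d\frac{v_iv_i^T}{\lambda_i\,s(\epsilon/\lambda_i)^2},
\qquad
\rho^2=\sum_{i=1}^d\lambda_i\big(s(\epsilon/\lambda_i)-1\big)^2=\epsilon^2\tr X_n^*(\rho).
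\end{equation}
Given the data, $\epsilon\mapsto\rho$ is an increasing bijection of $[0,\infty)$, so
choosing $\rho$ is the same as choosing $\epsilon$.

A \emph{rule} $\hat\rho$ is any measurable function of the sample with values in
$[0,\infty)$. Its \emph{gain}, and the gain of the oracle, are
\[
G_n(\hat\rho,\Sigma_0)=\E\big[L(\Sh^{-1},\Sigma_0)-L(X_n^*(\hat\rho),\Sigma_0)\big],
\qquad
\Gor(\Sigma_0)=\sup_{\rho\ge0}G_n(\rho,\Sigma_0),
\]
the supremum being over constants. By \cite{BS}, the optimal constant is
$\rho_*(\Sigma_0)n^{-1}(1+o(1))$. Evaluating the Gaussian expectation in their
formula gives $\rho_*=(d+1)t_1^{3/2}/t_2-t_1^{-1/2}/2$. A fixed $\rho>0$ guarantees
nothing, because its gain tends to $-\infty$ as $\Sigma_0\to0$.

\begin{theorem}\label{thm:1}
Let $d\ge1$, $n\ge d+2$ and $m=n(n-1)/\big((n-d)(n-d-1)\big)$. Then
\[
\max_{\hat\rho}\ \inf_{\Sigma_0\succ0}G_n(\hat\rho,\Sigma_0)=m-1-\log m>0 .
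\]
The maximum is attained by the rule $\hat\rho_n$ which corresponds in \eqref{eq:sol} to
\begin{equation}\label{eq:rule}
\epsilon=(m-\sqrt m)\,\tau_d(\Sh),\qquad
\tau_d=\begin{cases}t_2^{-1/2}&\text{if }d\le3,\\ t_1/t_2&\text{if }d\ge4.\end{cases}
\end{equation}
\end{theorem}

\textbf{Remark:} Put $m_j=n(n-1)/\big((n-j)(n-j-1)\big)$, so that $m=m_d$. Among all
estimators of $\Sigma_0^{-1}$, the best triangular-equivariant one is minimax (see
\cite{KG}), and its gain is $\sum_{j\le d}(m_j-1-\log m_j)$. Theorem \ref{thm:1} says
that tuning the Wasserstein ball guarantees exactly the largest of these $d$ terms.

\medskip
To compare rules with the oracle, we fix $d$ and let $n\to\infty$. We will see that,
uniformly in $\Sigma_0$,
\[
n^2\Gor\to\Gamma_*:=2r\Big(d+1-\frac1{2r}\Big)^2\ \ge\ \frac{(2d+1)^2}{2}.
\]
For large $n$ we may therefore define the \emph{efficiency}
$\eff(\hat\rho)=\inf_{\Sigma_0}G_n(\hat\rho,\Sigma_0)/\Gor(\Sigma_0)$. Let
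\begin{equation}\label{eq:kappa}
\kappa_d=\inf_{\Sigma\succeq0}\ \inf_{0\ne\chi\in C_c^\infty(0,\infty)}
\frac{\int 2t_2^{-1}\big(2\chi'(u)+(d+1)t_1\chi(u)\big)^2\,du}{\int\Gamma_*\,\chi(u)^2\,du},
\end{equation}
where $t_1$, $t_2$ and $\Gamma_*$ are evaluated at $\Sigma+uI$.

\begin{theorem}\label{thm:2}
For every $d\ge1$ the following hold.
\begin{itemize}
\item[(1)] $\lim_{n\to\infty}\sup_{\hat\rho}\eff(\hat\rho)=\kappa_d$.
\item[(2)] $1-\frac4{3d}\le\kappa_d\le\big(\frac{2d}{2d+1}\big)^2$. Moreover,
$\kappa_1=\frac49$, $\kappa_2=\frac{16}{25}$, and $\kappa_d=1-\frac4{3d}+o(\frac1d)$ as
$d\to\infty$.
\item[(3)] For the rule of Theorem \ref{thm:1}, $\lim_n\eff(\hat\rho_n)$ is at least
$1-\frac4{3d}$, and it equals $\kappa_d$ if $d\le2$.
\item[(4)] At every $\Sigma_0$, the plug-in rule $\rho_*(\Sh)/n$ gains at least
$(2d+1+o(1))n^{-2}$ less than the oracle. Its limiting efficiency is at most
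$\frac{2d-1}{2d+1}$.
\end{itemize}
\end{theorem}

Thus one rule is exactly minimax for every $n$, has the best limiting efficiency in
dimensions one and two, and has it up to $o(1/d)$ for large $d$. For $d\ge3$ we have
no closed form for $\kappa_d$, and we do not claim that $\hat\rho_n$ attains it exactly.

\section{Proof of Theorem \ref{thm:1}}\label{sec:p1}

Define
\[
\phi(z)=1-s(z)^{-2},\qquad h(z)=2\log s(z)=-\log(1-\phi(z)),\qquad
q_i=v_i^T\Sigma_0v_i/\lambda_i .
\]
By \eqref{eq:sol}, the gain of any rule is
\begin{equation}\label{eq:gain}
G_n(\hat\rho,\Sigma_0)=\E\sum_{i=1}^d\big[q_i\,\phi(\epsilon/\lambda_i)-h(\epsilon/\lambda_i)\big].
\end{equation}
We also use the notation
\[
k=n-d-1,\qquad \mu=\frac n{k+1},\qquad z_*=m-\sqrt m,\qquad w_i=\frac{\tau_d(\Sh)}{\lambda_i}.
\]
Then $m=\mu(1+d/k)$ and $s(z_*)^2=m$. The choice of $\tau_d$ gives
\begin{equation}\label{eq:w}
\sum_iw_i^2=1\quad\text{if }d\le3,\qquad\qquad
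\sum_iw_i^2=\sum_iw_i=\hat r\quad\text{if }d\ge4 .
\end{equation}

\subsection{Auxiliary Results}

Let $b(z)=z/(1+z)$, and let $\omega(dx)=(2\pi)^{-1}\sqrt{x(4-x)}\,dx$ be the semicircle
law on $[0,4]$. The first lemma is equivalent to the identity
$X_n^*(\rho)=\int(\Sh+x\epsilon I)^{-1}\omega(dx)$.

\begin{lemma}\label{lem:mix}
For $z\ge0$ we have $\phi(z)=\int b(xz)\,\omega(dx)$.
\end{lemma}

The next proposition is the key estimate. It removes the unobservable ratios $q_i$
from the gain of a ridge estimator.

\begin{proposition}\label{prop:ridge}
For every $y>0$ and every $\Sigma_0\succ0$,
\[
\E\sum_iq_i\,b(yw_i)\ \ge\ \mu\,\E\sum_ib(yw_i)+(m-\mu)\,b(y).
\]
\end{proposition}

What remains after this step is a deterministic inequality.

\begin{lemma}\label{lem:scalar}
Let $F=\mu\phi-h$. Then $\sum_iF(z_*w_i)\ge F(z_*)$.
\end{lemma}

For the converse we need priors under which the $q_i$ can be replaced by $m$.

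\begin{proposition}\label{prop:prior}
For every $\delta>0$ there is a random lower triangular matrix $C$ with positive
diagonal which has the following property. If $D$ is any positive diagonal matrix
and $\Sigma_0$ is drawn as $DCC^TD$, then every rule satisfies
\[
\E\sum_iq_i\,\phi(\epsilon/\lambda_i)\le m\,\E\sum_i\phi(\epsilon/\lambda_i)+\delta ,
\]
where the expectation is over both $C$ and the sample.
\end{proposition}

\subsection{Development of Proof of Theorem \ref{thm:1}}

For the rule \eqref{eq:rule} we have $\epsilon/\lambda_i=z_*w_i$. Apply Proposition
\ref{prop:ridge} with $y=xz_*$ and integrate against $\omega(dx)$. By \eqref{eq:gain}
and Lemmas \ref{lem:mix} and \ref{lem:scalar},
\[
G_n(\hat\rho_n,\Sigma_0)\ \ge\ \E\sum_iF(z_*w_i)+(m-\mu)\phi(z_*)
\ \ge\ m\phi(z_*)-h(z_*)=m-1-\log m .
\]

For the converse, let $K=m\phi-h$. This function is continuous, vanishes at zero, tends
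to $-\infty$ at infinity, and has maximum $K(z_*)=m-1-\log m$. Use Proposition
\ref{prop:prior} with $D=\diag(1,\dots,1,\sigma)$. Since an infimum is at most an
average, every rule satisfies
\begin{equation}\label{eq:conv}
\inf_{\Sigma_0}G_n(\hat\rho,\Sigma_0)\le\E\sup_{\epsilon\ge0}\sum_iK(\epsilon/\lambda_i)+\delta .
\end{equation}
We can write $\Sh=DWD$, where $W\succ0$ is random and does not depend on $\sigma$. As
$\sigma\to0$, the smallest eigenvalue $\lambda_{\min}$ tends to zero and the others have
positive limits. Along a sequence on which $\epsilon/\lambda_{\min}\to\infty$, the sum in
\eqref{eq:conv} tends to $-\infty$. Along a sequence on which $\epsilon/\lambda_{\min}$ is
bounded, all terms but one tend to zero. Hence the supremum in \eqref{eq:conv} has upper
limit at most $K(z_*)$. It also lies in $[0,dK(z_*)]$, so Fatou's lemma gives
$\inf_{\Sigma_0}G_n\le K(z_*)+\delta$. Letting $\delta\to0$ completes the proof. \qed

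\section{Proof of Theorem \ref{thm:2}}\label{sec:p2}

\subsection{Auxiliary Results}

For a function $f$ of $\Sigma$, let $\partial f$ be the derivative of $f(\Sigma+uI)$ at
$u=0$. Thus $\partial t_j=-jt_{j+1}$ and $\partial(t_1/t_2)=2a-1$. Let
$\K=\{P\succeq0:\tr P=1\}$. We call $\tau$ \emph{regular} if
$\tau(\Sigma)=\theta(\Sigma^{-1}/t_1)/t_1$, where $\theta$ is nonnegative on $\K$ and smooth
near $\K$. For regular $\tau$ we put
\[
\Gamma[\tau]=4(d+1)t_1\tau-2t_2\tau^2-4\,\partial\tau .
\]
In \eqref{eq:sol} we have $0\le s(\epsilon/\lambda_i)-1\le\rho\hat t_1^{1/2}$. Hence
$\hat t_1(1+\rho\hat t_1^{1/2})^{-2}\le\tr X_n^*(\rho)\le\hat t_1$, and so
\begin{equation}\label{eq:epsrho}
0\le\epsilon-\rho\,\hat t_1^{-1/2}\le\rho^2 .
\end{equation}

\begin{lemma}\label{lem:exp}
The following limits hold uniformly over all $\Sigma_0\succ0$.
\begin{itemize}
\item[(1)] Suppose that $\tau$ is regular and that a sequence of rules satisfies
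$|\epsilon-\tau(\Sh)/n|\le c/(n^2\hat t_1)$ for a constant $c$. Then
$n^2G_n\to\Gamma[\tau]$.
\item[(2)] $n^2\Gor\to\Gamma_*$.
\end{itemize}
\end{lemma}

The next bound requires no regularity of the rules.

\begin{proposition}\label{prop:bayes}
Let $\chi$ be smooth with compact support in the positive definite cone. Then
\[
\limsup_{n\to\infty}\ \sup_{\hat\rho}\ n^2\!\int G_n(\hat\rho,\Sigma)\chi^2\,d\Sigma
\le\int\frac2{t_2}\big(2\,\partial\chi+(d+1)t_1\chi\big)^2\,d\Sigma .
\]
\end{proposition}

The last proposition shows that regular rules come arbitrarily close to this bound.

\begin{proposition}\label{prop:ric}
For every $\kappa<\kappa_d$ there is a regular $\tau$ such that
$\Gamma[\tau]\ge\kappa\Gamma_*$ everywhere.
\end{proposition}

\subsection{Development of Proof of Theorem \ref{thm:2}}

\emph{Part (1).} Proposition \ref{prop:ric} and Lemma \ref{lem:exp} give
$\liminf_n\sup_{\hat\rho}\eff\ge\kappa_d$. Conversely, suppose that some rules have
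$\eff\ge\kappa$ for infinitely many $n$. By Lemma \ref{lem:exp}(2),
$\kappa\int\Gamma_*\chi^2d\Sigma$ is at most the right-hand side in Proposition
\ref{prop:bayes}. Fix $\Sigma\succeq0$ and take test functions
$\Sigma+uI+N\mapsto\chi(u)\chi_1(N)$, where $N$ ranges over traceless symmetric matrices.
Letting the support of $\chi_1$ shrink to zero gives $\kappa\le\kappa_d$.

\emph{Part (4).} By \eqref{eq:epsrho}, Lemma \ref{lem:exp}(1) applies to the plug-in rule
with $\tau_*=(d+1)t_1/t_2-1/(2t_1)$. Since $\partial\tau_*=(d+1)(2a-1)-1/(2r)$, we find
\begin{equation}\label{eq:plug}
\Gamma_*-\Gamma[\tau_*]=(d+1)(8a-6)-1/r\ \ge\ 2d+1 .
\end{equation}
As $r\to1$ we have $a\to1$ and $\Gamma_*\to(2d+1)^2/2$. Therefore
$\Gamma[\tau_*]/\Gamma_*\to(2d-1)/(2d+1)$.

\emph{Parts (2) and (3).} We have $n^2(m-1-\log m)\to2d^2$ and $\Gamma_*\ge(2d+1)^2/2$.
Theorem \ref{thm:1} and part (1) therefore give $\kappa_d\le(2d/(2d+1))^2$.

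Next, $z_*=d/n+O(n^{-2})$, so Lemma \ref{lem:exp} gives
$\lim_n\eff(\hat\rho_n)=\inf\Gamma/\Gamma_*$, where
\begin{equation}\label{eq:ours}
\Gamma=\Gamma[d\,\tau_d]=
\begin{cases}
4d(d+1)\sqrt r-2d^2-4d\,t_3t_2^{-3/2}&\text{if }d\le3,\\
(2d^2+4d)r-8da+4d&\text{if }d\ge4 .
\end{cases}
\end{equation}
Put $p=\sqrt r$. We bound $\Gamma/\Gamma_*$ from below in four cases.
\begin{itemize}
\item If $d=1$, then $\Gamma=2$ and $\Gamma_*=9/2$.
\item If $d=2$, then $t_3t_2^{-3/2}=p(3-p^2)/2$, and so
\[
25\Gamma-16\Gamma_*=100p^3-288p^2+300p-104-8p^{-2}.
\]
This vanishes at $p=1$ and has derivative $300(p-1)^2+24p+16p^{-3}>0$. Hence
$\Gamma\ge\frac{16}{25}\Gamma_*$.
\item If $d=3$, then $\Gamma-\frac59\Gamma_*\ge48p-30-\frac59(32p^2-\frac{15}2)$. This concave
function is positive at $p=1$ and at $p=\sqrt3$. Hence $\Gamma\ge\frac59\Gamma_*$.
\item If $d\ge4$, let $v=1/p$ and $c=1-v^2/2\in[\frac12,1]$. Then $\Gamma_*=2r(d+c)^2$, and
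$a\le p$ gives $\Gamma\ge2r(d^2+2d(1-v)^2)$. Hence
\[
1-\frac\Gamma{\Gamma_*}\le\frac{d(4v-3v^2)+c^2}{(d+c)^2}\le\frac{4d/3+c^2}{(d+c)^2}\le\frac4{3d}.
\]
\end{itemize}
Since $\lim_n\eff(\hat\rho_n)\le\kappa_d$, this proves (3) and all of (2) except the upper
bound on $\kappa_d$ as $d\to\infty$. For that bound, integrate the cross term in
\eqref{eq:kappa} by parts to get
\[
1-\kappa_d\ge
\frac{\int\big\{\big[(d+1)(8a-6)+\frac1{2r}\big]\chi^2-8\chi'^2/t_2\big\}\,du}{\int\Gamma_*\chi^2\,du}.
\]
Take $\Sigma=\diag(0,2d,\dots,2d)$ and keep $\chi$ fixed. As $d\to\infty$, uniformly on the
support of $\chi$, we have $t_2\to u^{-2}$, while $a$ and $\sqrt r$ both tend to $1+u/2$. Thus
\[
\liminf_{d\to\infty}d(1-\kappa_d)\ge\frac{\int(2+4u)\chi^2\,du}{\int2(1+u/2)^2\chi^2\,du}.
\]
The right-hand side tends to $4/3$ as the support of $\chi$ shrinks to $u=1$. \qed

\section{Numerical Examples}\label{sec:num}

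The numbers in this section are evaluations of the formulas above, not simulations.

In one dimension, $\hat\rho_n=(\sqrt{n/(n-2)}-1)\Sh^{1/2}$, and the resulting estimator is the
classical unbiased one. This size is close to $\Sh^{1/2}/n$, whereas the plug-in size is
$\frac32\Sh^{1/2}/n$. The two rules retain $4/9$ and $1/3$ of the oracle's gain, respectively.

Table \ref{tab:1} compares the guarantee of Theorem \ref{thm:1} with the best guarantee over
all estimators. Table \ref{tab:2} evaluates \eqref{eq:plug} and \eqref{eq:ours} for the
matrices $(\Sigma_0)_{ij}=10\times0.5^{|i-j|}$ used in \cite{BS}, and in the limit $r\to1$, where
one eigenvalue is much smaller than the rest. The optimality of $\hat\rho_n$ is a worst-case
property, and the plug-in rule can do better at a particular $\Sigma_0$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
$(d,n)$ & $(1,10)$ & $(3,20)$ & $(5,20)$ & $(5,7)$\\
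\midrule
Wasserstein estimator with $\hat\rho_n$ & 0.027 & 0.063 & 0.216 & 16.96\\
Minimax estimator & 0.027 & 0.094 & 0.434 & 22.68\\
\bottomrule
\end{tabular}
\caption{Gain guaranteed for all $\Sigma_0$}\label{tab:1}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Oracle & $\hat\rho_n$ & Plug-in\\
\midrule
$d=1$ & 4.5 & 2.0 & 1.5\\
$d=3$, matrix of \cite{BS} & 66.3 & 46.0 & 54.1\\
$d=5$, matrix of \cite{BS} & 262.1 & 240.7 & 243.6\\
$d=3$, $r\to1$ & 24.5 & 18.0 & 17.5\\
$d=5$, $r\to1$ & 60.5 & 50.0 & 49.5\\
\bottomrule
\end{tabular}
\caption{Limit of $n^2$ times the gain}\label{tab:2}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{AP} E. Anderson and A. Philpott. Improving sample average approximation using
distributional robustness. \emph{INFORMS J. Optim.} 4, 2022.
\bibitem{BS} J. Blanchet and N. Si. Optimal uncertainty size in distributionally robust
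inverse covariance estimation. \emph{Oper. Res. Lett.} 47, 2019. arXiv:1901.07693.
\bibitem{BM} J. V. Bondar and P. Milnes. Amenability: a survey for statistical applications
of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.
\bibitem{CNX} R. Chen, V. A. Nguyen and H. Xu. SCOPE: Spectral concentration by
distributionally robust joint covariance-precision estimation. arXiv:2511.14146, 2025.
\bibitem{GS} J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second
order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9, 1981.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian
Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{GKL} J. Gotoh, M. J. Kim and A. E. B. Lim. A data-driven approach to beating SAA
out of sample. \emph{Oper. Res.}, published online 2023.
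\bibitem{Haff} L. R. Haff. An identity for the Wishart distribution with applications.
\emph{J. Multivariate Anal.} 9, 1979.
\bibitem{KG} K. Krishnamoorthy and A. K. Gupta. Improved minimax estimation of a normal
precision matrix. \emph{Canad. J. Statist.} 17, 1989.
\bibitem{KI} T. Kubokawa and A. Inoue. Estimation of covariance and precision matrices under
scale-invariant quadratic loss in high dimension. \emph{Electron. J. Stat.} 8, 2014.
\bibitem{LW} H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven
optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.
\bibitem{Levit} B. Y. Levit. On asymptotic minimax estimates of the second order.
\emph{Theory Probab. Appl.} 25, 1980.
\bibitem{NKE} V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani. Distributionally robust inverse
covariance estimation: the Wasserstein shrinkage estimator. \emph{Oper. Res.} 70, 2022.
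Numbering as in arXiv:1805.07194.
\bibitem{Stein} C. Stein. Lectures on the theory of estimation of many parameters.
\emph{J. Soviet Math.} 34, 1986.
\bibitem{TS} A. Takemura and Y. Sheena. Distribution of eigenvalues and eigenvectors of Wishart
matrix when the population eigenvalues are infinitely dispersed. Report METR 02-13,
University of Tokyo, 2002.
\bibitem{YRKN} M.-C. Yue, Y. Rychener, D. Kuhn and V. A. Nguyen. A geometric unification of
distributionally robust covariance estimators: shrinking the spectrum by inflating the
ambiguity set. arXiv:2405.20124, 2024.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:mix}}

The Stieltjes transform of the semicircle law is
$\int(c+x)^{-1}\omega(dx)=(c+2-\sqrt{c^2+4c})/2$ for $c>0$. Taking $c=1/z$ gives
\[
\int\frac{\omega(dx)}{1+xz}=\frac2{1+2z+\sqrt{1+4z}}=s(z)^{-2}.
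\]
Subtracting both sides from one proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:ridge}}

The Stein--Haff identity does not directly give an unbiased estimate of the left-hand side.
We instead construct functions $g_i$ for which it produces an expression that is termwise
smaller. Put
\[
e_i=\frac1{1+yw_i},\qquad f_i=\frac{b(yw_i)}{b(y)}=(1+y)w_ie_i,\qquad
T=\sum_if_i,\qquad g_i=\frac1k+\frac{f_i-1}{k+T}.
\]
Note that $f_i-1=e_i(w_i-1)$ and that $f_i$ lies between $w_i$ and $1$. Let
$D_i=\lambda_i\,\partial/\partial\lambda_i$.

\emph{Step 1: bounds on $T$.} As a function of $w_i$, $f_i$ is concave and increasing, and
$\sum_iw_i\le d$ by \eqref{eq:w}. Hence $T\le d$. If $d\le3$, then $f_i\ge w_i\ge w_i^2$, so
$T\ge1$. If $d\ge4$, then the $w_j$ have mean one under the probability weights $w_j/\hat r$.
Jensen's inequality for $(1+yw)^{-1}$ and $(1+yw)^{-2}$ gives
\begin{equation}\label{eq:jensen}
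T\ge\hat r\ge1,\qquad\sum_je_jf_j\ge\frac{\hat r}{1+y}\qquad(d\ge4).
\end{equation}

\emph{Step 2: integration by parts.} We claim that
\begin{equation}\label{eq:SH}
n\,\E\sum_ig_i=\E\sum_iq_iA_i,\qquad
A_i=kg_i+2D_ig_i+\lambda_i\sum_{j\ne i}\frac{g_i-g_j}{\lambda_i-\lambda_j}.
\end{equation}
Let $\Xi$ be the $d\times n$ data matrix. Put $\psi_i=g_i/\lambda_i$,
$\Psi=\sum_i\psi_iv_iv_i^T$ and $V=\Psi\Xi$. Gaussian integration by parts gives
\[
n\,\E\sum_ig_i=\E\langle\Xi,V\rangle=\E\langle\Sigma_0,N\rangle,\qquad
N_{il}=\sum_{j=1}^n\frac{\partial V_{ij}}{\partial\Xi_{lj}}.
\]
To justify this, note that $V$ is smooth where $\Xi$ has full rank, and hence on almost every
coordinate line. The matrix $\sum_ig_iv_iv_i^T$ is a smooth function of $\Sh^{-1}/\hat t_1$ on the
compact set $\K$. It is therefore bounded, and its derivatives in $\Xi$ are
$O(\lambda_{\min}^{-1/2})$. The matrix $\Sh^{-1}\Xi$ is $O(\lambda_{\min}^{-1/2})$, with derivatives
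$O(\lambda_{\min}^{-1})$. Their product $V$ thus has derivatives $O(\lambda_{\min}^{-1})$, which
are integrable since $k\ge1$.

By orthogonal equivariance it suffices to compute $N$ at
$\Xi=\sqrt n\,[\diag(\sqrt{\lambda_i}),0]$ with distinct $\lambda_i$. At this point, a symmetric
perturbation of $\Sh$ in an off-diagonal position $(i,j)$ perturbs $\Psi$ in the same position,
with factor $(\psi_i-\psi_j)/(\lambda_i-\lambda_j)$. It follows that $N$ is diagonal, with
\[
N_{ii}=n\psi_i+2D_i\psi_i+\sum_{j\ne i}\lambda_j\frac{\psi_i-\psi_j}{\lambda_i-\lambda_j}
=\frac{A_i}{\lambda_i}.
\]
This proves \eqref{eq:SH}.

\emph{Step 3: $A_i\le f_i$.} Let $\eta_i=D_i\log\tau_d(\Sh)$. Then $\eta_i=w_i^2$ if $d\le3$, and
$\eta_i=(2w_i^2-w_i)/\hat r$ if $d\ge4$. Direct calculation gives
\[
D_if_i=e_if_i(\eta_i-1),\qquad
\nu_i:=D_iT=\eta_i\sum_je_jf_j-e_if_i,\qquad
\lambda_i\frac{f_i-f_j}{\lambda_i-\lambda_j}=-e_if_j .
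\]
Consequently,
\[
(k+T)(A_i-1)=k(f_i-1)+2e_if_i(\eta_i-1)-e_i(T-f_i)-\frac{2(f_i-1)\nu_i}{k+T}.
\]
Using $f_i-1=e_i(w_i-1)$, we obtain
\[
(k+T)(f_i-A_i)=e_iS_i,\qquad S_i=Tw_i+f_i(1-2\eta_i)+\frac{2(w_i-1)\nu_i}{k+T}.
\]
We show that $S_i\ge0$, writing $w=w_i$.

Suppose that $w\le1$. For either choice of $\tau_d$ we have $\eta_i\le w^2$, and so
$\nu_i\le w^2T$. Since $T\ge1$,
\[
S_i\ge w+f_i(1-2w^2)-2w^2(1-w).
\]
The right-hand side is affine in $f_i\in[0,1]$. Its values at the endpoints are
$w(1-2w(1-w))$ and $(1-w)(1+2w-2w^2)$, and both are nonnegative.

Suppose that $w>1$, which can happen only if $d\ge4$. Then $\eta_i\ge w/\hat r$, and
\eqref{eq:jensen} gives
\[
\nu_i\ge\frac w{1+y}-\frac{(1+y)w}{(1+yw)^2}\ge0 .
\]
Moreover $T\ge\hat r\ge w^2$, $\eta_i\le2-1/w$ and $f_i\le w$. Hence
\[
S_i\ge w^3-w(3-2/w)=(w-1)^2(w+2)\ge0 .
\]

\emph{Step 4: conclusion.} Since $1\le T\le d$,
\[
\sum_ig_i=\frac dk-\frac{d-T}{k+T}\ge\frac dk-\frac{d-T}{k+1}=\frac{T+d/k}{k+1}.
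\]
The $q_i$ are positive, so Steps 2 and 3 give $\E\sum_iq_if_i\ge\mu\,\E T+\mu d/k$. Multiply by
$b(y)$ and use $\mu d/k=m-\mu$. \qed

\subsection{Proof of Lemma \ref{lem:scalar}}

\emph{The case $d\ge4$.} Let $R=h/\phi$. In terms of $x=s(z)^2=z+s(z)$,
\[
R=\frac{x\log x}{x-1}=\int_0^1\frac{x}{1-u+ux}\,du .
\]
This is concave and increasing in $x$, and $x$ is concave and increasing in $z$. So $R$ is
concave and increasing in $z$. Put $z_i=z_*w_i$. The tangent line bound for $R$ at $z_*$ gives
\[
\sum_iF(z_i)\ge\big(\mu-R(z_*)\big)\sum_i\phi(z_i)-R'(z_*)\sum_i\phi(z_i)(z_i-z_*).
\]
Since $\phi(z)/z=(s+1)/s^3$ is decreasing, \eqref{eq:w} yields
\[
\sum_i\phi(z_i)(z_i-z_*)\le\frac{\phi(z_*)}{z_*}\sum_iz_i(z_i-z_*)=0 .
\]
Also $\max_iw_i\ge1$ by \eqref{eq:w}, so $\sum_i\phi(z_i)\ge\phi(z_*)$. It therefore suffices to
show that $R(z_*)\le\mu$. This is equivalent to $H(k)\ge0$, where
\[
H(k)=\frac d{k+1}+\frac d{k+d}-\log\Big(1+\frac dk\Big)-\log\Big(1+\frac d{k+1}\Big).
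\]
We have $H(\infty)=0$ and
\[
H'(k)=\frac{d^2}{k(k+d)^2}-\frac{d^2}{(k+1)^2(k+1+d)} .
\]
The first denominator exceeds the second by $(d-3)k(k+d+1)-(d+1)$, which is positive for
$d\ge4$ and $k\ge1$. Hence $H'<0$ and $H>0$ on $[1,\infty)$.

\emph{The case $d\le3$.} We show that $F(z)/z^2$ is nonincreasing on $(0,z_*]$. This gives
$F(z_*w_i)\ge w_i^2F(z_*)$, and the lemma follows by summing over $i$.

Since $d/k\le2d/(k+1)$, we have $m\le\mu(2\mu-1)\le(3\mu-1)^2/4$. So $\mu\ge(1+2s)/3$ whenever
$s=s(z)\le\sqrt m$. Differentiation gives
\[
z\phi'=\frac{2(s-1)}{s^2(2s-1)},\qquad
2F-zF'=z\phi'\,\big[\mu(2s^2+s-2)+s^2\big]-4\log s .
\]
Put $x=\sqrt s\ge1$ and $v=x(x-1)$. Using the bound on $\mu$ and $\log s\le(s-1)/\sqrt s$, we get
\[
\frac{3(2F-zF')}{z\phi'}\ge4x^6-12x^5+7x^4+6x^3-3x^2-2=(x-1)\big[x(4v^2-5v+2)+2\big].
\]
This is nonnegative because $4v^2-5v+2$ has no real root. \qed

\subsection{Proof of Proposition \ref{prop:prior}}

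Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. Write a
standard Gaussian $d\times n$ matrix as $\sqrt n\,UQ$, where $U\in\mathcal T$ and $Q$ has
orthonormal rows. Then $U$ and $Q$ are independent. Let $M=(U^TU)^{-1}$.

By symmetry under sign changes of the coordinates, $\E M$ is diagonal. The sum
$M_{11}+\dots+M_{jj}$ is the trace of the inverse of the leading $j\times j$ block of $UU^T$, so
its mean is $nj/(n-j-1)$. Taking differences gives $\E M=\diag(m_1,\dots,m_d)\preceq mI$.

The group $\mathcal T$ is solvable, hence amenable, and so it satisfies Reiter's condition
(see \cite{BM}). In particular, there are probability measures $\pi_l$ on $\mathcal T$ with the
following property: for every $u\in\mathcal T$, the total variation distance $\delta_l(u)$
between $\pi_l$ and its right translate by $u$ tends to zero as $l\to\infty$.

Let $C\sim\pi_l$ be independent of $(U,Q)$. The sample can be realized as $\sqrt n\,YQ$ with
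$Y=DCU$. Then $\Sh=YY^T$ and $\Sigma_0=YMY^T$. The matrix $\Phi=I-Y^TX_n^*(\hat\rho)Y$ is a
function of $(Y,Q)$. Its eigenvalues are $\phi(\epsilon/\lambda_i)\in[0,1]$, and
\[
\sum_iq_i\,\phi(\epsilon/\lambda_i)=\langle\Sh^{-1}-X_n^*(\hat\rho),\Sigma_0\rangle=\langle\Phi,M\rangle .
\]
The law of $(Y,Q)$ given $U=u$ is within total variation distance $\delta_l(u)$ of the law of
$(DC,Q)$. Therefore $\|\E[\Phi\mid U]-\E\Phi\|\le\delta_l(U)+\E\delta_l(U)$, and
\[
\E\langle\Phi,M\rangle\le\langle\E\Phi,\E M\rangle+\E\big[(\delta_l(U)+\E\delta_l(U))\tr M\big].
\]
The first term is at most $m\,\E\tr\Phi$. The second depends neither on $D$ nor on the rule, and
it tends to zero by dominated convergence. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

By scaling we may assume that $\Omega=\Sigma_0^{-1}\in\K$. Put
\[
Z=\Omega^{1/2}\Sh\Omega^{1/2}-I,\qquad B=(I+Z)^{-1},\qquad\Delta=\|B-I\| .
\]
The law of $Z$ does not depend on $\Sigma_0$. By standard Wishart moment bounds, for each fixed
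$p$ and large $n$, $\|B\|$ is $O(1)$ in $L^p$, while $\|Z\|$ and $\Delta$ are $O(n^{-1/2})$ in
$L^p$. Note that $|q_i-1|\le\Delta$, and that $\hat t_1=\tr(\Omega B)$ lies between the extreme
eigenvalues of $B$. All constants below are uniform in $\Omega$.

For all $z\ge0$ we have $\phi(z)=2z+O(z^2)$ and $h(z)-\phi(z)=2z^2+O(z^3)$. Write the sum in
\eqref{eq:gain} as $\sum_i(q_i-1)\phi-\sum_i(h-\phi)$. It then equals
\begin{equation}\label{eq:taylor}
2\epsilon\tr\big(\Omega(B^2-B)\big)-2\epsilon^2\hat t_2
+O\big(\Delta(\epsilon\hat t_1)^2+(\epsilon\hat t_1)^3\big).
\end{equation}
Let $\tau$ be regular, or let $\tau=t_1^{-1/2}$. Since $\Sh^{-1}=\Omega^{1/2}B\Omega^{1/2}$, the first
three derivatives of $\tau(\Sh)$ in $Z$ are uniformly bounded on $\|Z\|\le1/2$. Elsewhere
$\tau(\Sh)=O(1+\|Z\|)$. Hence, in every $L^p$,
\begin{align*}
\tau(\Sh)&=\tau(\Sigma_0)+\big\langle\Sigma_0^{1/2}\nabla\tau(\Sigma_0)\Sigma_0^{1/2},Z\big\rangle+O(n^{-1}),\\
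\tr\big(\Omega(B^2-B)\big)&=-\langle\Omega,Z\rangle+2\langle\Omega,Z^2\rangle+O(n^{-3/2}).
\end{align*}
We have $\E Z=0$, $n\E Z^2=(d+1)I$, and
$n\E\langle A,Z\rangle\langle A',Z\rangle=2\langle A,A'\rangle$ for symmetric $A,A'$. Also
$\tr\nabla\tau=\partial\tau$. Thus
\[
\E\big[\tau(\Sh)\tr(\Omega(B^2-B))\big]=\frac{2(d+1)t_1\tau-2\,\partial\tau}n+O(n^{-3/2}).
\]
Similarly, $\E[\tau(\Sh)^2\hat t_2]=\tau^2t_2+O(n^{-1/2})$. Substitution in \eqref{eq:taylor}
proves (1).

For (2), use \eqref{eq:epsrho} and $\tau=t_1^{-1/2}$. For constant $\rho\le1$ we obtain
\begin{equation}\label{eq:const}
G_n(\rho,\Sigma_0)=\frac\rho n\Big(4(d+1)-\frac2r\Big)-\frac{2\rho^2}r
+O\big(\rho n^{-3/2}+\rho^2n^{-1/2}+\rho^3\big).
\end{equation}
Fix a small $\rho_0>0$, depending only on $d$, and let $n$ be large. The same expansion shows that
$\E\sum_i(h-\phi)\ge\rho_0^2/d$ at $\rho=\rho_0$. This quantity increases with $\rho$, so
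$G_n\le d\,\E\Delta-\rho_0^2/d<0$ for $\rho\ge\rho_0$. For $\rho\le\rho_0$, \eqref{eq:const} is at most
$O(\rho/n)-\rho^2/d$. We may therefore restrict the supremum to $\rho=O(1/n)$, where the remainder
in \eqref{eq:const} is $O(n^{-5/2})$. The maximum of the quadratic part is $\Gamma_*/n^2$. \qed

\subsection{Proof of Proposition \ref{prop:bayes}}

Normalize $\int\chi^2d\Sigma=1$ and fix any sequence of rules. Draw $\Sigma_0$ from $\chi^2$, and then
an infinite sample. The matrix $\Omega=\Sigma_0^{-1}$ has density
$\pi(\Omega)=\chi(\Omega^{-1})^2(\det\Omega)^{-d-1}$. Let $J=-\nabla\log\pi(\Omega)$. Since $\pi$ is the
square of a smooth function with compact support, $\E\langle J,J\rangle<\infty$. Moving $\Omega$ in the
direction $\Omega^2$ moves $\Sigma_0$ in the direction $-I$, so
\[
\langle\Omega^2,J\rangle=2\,\partial\chi/\chi+(d+1)t_1 .
\]
The gradient of the log-likelihood in $\Omega$ is $\frac n2(\Sigma_0-\Sh)$. Integration by parts in
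$\Omega$ gives
\[
\E[\Sigma_0-\Sh\mid\xi_1,\dots,\xi_n]=\frac2n\,\E[J\mid\xi_1,\dots,\xi_n].
\]
Define vectors $x,y\in\mathbb R^d$ by $x_i=n\phi(\epsilon/\lambda_i)$ and $y_i=v_i^TJv_i/\lambda_i$. By
\eqref{eq:gain} and the inequality $h\ge\phi+\phi^2/2$,
\[
n^2\!\int G_n\chi^2\,d\Sigma\le\E V_n,\qquad V_n=2x^Ty-|x|^2/2 .
\]

Almost surely $\Sh\to\Sigma_0$, and so $y$ stays bounded. If $V_n>0$, then $0<|x|<4|y|$ and
$V_n\le2(x^Ty)^2/|x|^2$. Along such $n$, all the ratios $\epsilon/\lambda_i$ therefore tend to zero.
Because $\phi(z)\sim2z$, it follows that $x_i/|x|-\lambda_i^{-1}\hat t_2^{-1/2}\to0$. Hence
\[
\limsup_nV_n\le2\langle\Omega^2,J\rangle^2/t_2\quad\text{almost surely.}
\]
Finally, $V_n\le2|y|^2\le2\langle J,J\rangle\|\Omega\|^2\|B\|^2$, with $B$ as in the previous proof. Here
$\Omega$ is bounded, and $B$ is independent of $\Omega$ with bounded fourth moments for large $n$. The
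bound is thus uniformly integrable, and Fatou's lemma gives the result. \qed

\subsection{Proof of Proposition \ref{prop:ric}}

If $\kappa\le0$, take $\tau=0$. Otherwise fix $\kappa'\in(\kappa,\kappa_d)$. We use Jacobi's classical
passage from a positive quadratic form to a Riccati equation, and then average the solutions to
obtain a smooth function on $\K$.

Parametrize each line $\Sigma+uI$ by $x=\log\det(\Sigma+uI)\in\mathbb R$, so that $dx=t_1du$. Dots denote
derivatives in $x$. The matrix $P=(\Sigma+uI)^{-1}/t_1$ satisfies
\[
\dot P=\tr(P^2)P-P^2,\qquad r=1/\tr(P^2).
\]
These orbits are dense in $\K$, so the equation defines a flow on $\K$ for all times. Put
$\alpha=d+1-1/r>0$. For $\tau=\theta(P)/t_1$ we have $\partial\tau=\dot\theta+\theta/r$, and therefore
\begin{equation}\label{eq:ric}
\Gamma[\tau]-\kappa'\Gamma_*=4\big(\mathcal R(\theta)-\dot\theta\big),\qquad
\mathcal R(\theta)=\alpha\theta-\frac{\theta^2}{2r}-\frac{\kappa'\Gamma_*}4 .
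\end{equation}
The substitution $\chi=\zeta\sqrt{t_1}$ in \eqref{eq:kappa} gives
\begin{equation}\label{eq:form}
\int2r(2\dot\zeta+\alpha\zeta)^2\,dx\ge\kappa_d\int\Gamma_*\zeta^2\,dx .
\end{equation}
By approximation, this holds on any bounded piece of any orbit in $\K$, for all $C^1$ functions
$\zeta$ which vanish at its ends.

Fix $\ell>0$ and consider the orbit which passes through $P\in\K$ at time zero. Solve the linear system
\[
\dot\zeta=\frac\beta{2r}-\frac{\alpha\zeta}2,\qquad
\dot\beta=\frac{\alpha\beta}2-\frac{\kappa'\Gamma_*\zeta}4,\qquad
\zeta(-\ell)=0,\quad\beta(-\ell)=1 .
\]
The derivative of $4\zeta\beta$ is $2r(2\dot\zeta+\alpha\zeta)^2-\kappa'\Gamma_*\zeta^2$. A second zero of
$\zeta$ would thus contradict \eqref{eq:form}. So $\theta=\beta/\zeta$ is finite on $(-\ell,\infty)$, where
it solves $\dot\theta=\mathcal R(\theta)$. It is also nonnegative: once negative, it would satisfy
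$\dot\theta\le-\theta^2/(2d)$ and reach $-\infty$ in finite time.

Let $\theta_\ell(P)$ be its value at time zero. For $\ell$ in a compact subset of $(0,\infty)$, this is a
smooth function of $\ell$ and of $P$ near $\K$. If $P_x$ denotes the orbit, then
$x\mapsto\theta_{\ell+x}(P_x)$ is the solution just constructed. Hence
$\dot\theta_\ell+\partial\theta_\ell/\partial\ell=\mathcal R(\theta_\ell)$. Now put
$\bar\theta=N^{-1}\int_1^{1+N}\theta_\ell\,d\ell$. Since $\mathcal R$ is concave,
\[
\dot{\bar\theta}\le\mathcal R(\bar\theta)+\frac{\theta_1-\theta_{1+N}}N
\le\mathcal R(\bar\theta)+\frac{\max_{\K}\theta_1}N .
\]
By \eqref{eq:ric}, the regular function $\tau=\bar\theta/t_1$ satisfies
$\Gamma[\tau]\ge\kappa'\Gamma_*-4\max_{\K}\theta_1/N$. Since $\Gamma_*\ge9/2$, this is at least
$\kappa\Gamma_*$ for large $N$. \qed

\end{document}
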